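# The Price of Reversal: How Strongly Token-Symmetric Architectures Can Couple Forward and Reverse Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) trained on "$A$ is $B$" can often complete "$B$ is [**M**]". A recent explanation credits the architecture, which correlates the two queries. We determine how large such a correlation can be for multi-token entities, averaged over sentence layouts. The result covers every *token-symmetric* model, meaning one with no built-in knowledge of which word is the relation. Depth, width and positional encoding are arbitrary.

A model's response to anagrams of its $n$ visible tokens defines a random Young diagram. We prove that the largest forward–reverse correlation compatible with that response is exactly the expected length of the first row, divided by $n$. If anagrams are uncorrelated, this is the expected longest increasing subsequence of a random permutation divided by $n$, which is asymptotic to $2/\sqrt n$. If cycling three tokens leaves correlation $t>0$, the forward–reverse correlation is at most $t^{1/3}+O_t(1/n)$.

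The same bounds govern full-parameter gradient alignment, and chance-corrected reverse accuracy after posterior sampling on one fact. An explicit one-layer encoder with circular rotary frequencies attains $t^{1/3}$ in the limit of a high-frequency readout. With standard frequencies, the same encoder attains only $O_t(1/n)$ for $t<1$.

## 1 Introduction

Autoregressive language models that learn a fact in one order often cannot retrieve it in the other. This failure is known as the *reversal curse* (Berglund et al., 2024). MDMs suffer from it less.

The paper *Breaking the Reversal Curse* (Anonymous; henceforth BRC) attributes the difference to the encoder. It considers one attention layer of head dimension $D$ with rotary position embedding (RoPE; Su et al., 2024). Under a covariance assumption, the scores at offsets $\Delta$ and $-\Delta$ have expected correlation at least $\operatorname{Tr}\mathbf R(2\Delta)/D$, where $\mathbf R$ is the RoPE rotation.

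This suggests looking for architectures with a larger correlation. A model that ignores position achieves correlation one, but it cannot tell "James Henry" from "Henry James". We therefore ask: *for a given sensitivity to word order, how strongly can an architecture couple a query to its reverse?*

For single-token entities there is no conflict, since a mirror-symmetric model identifies the two queries. Longer entities must keep their internal order when they change places. We observe that, if the sentence is written on a circle, reversal exchanges just two symbols: the relation word and the sentence boundary. Three such exchanges compose to a transposition of two words. An architecture that does not know which word is the relation must therefore trade reversal against word order. We compute this trade-off exactly.

Our contributions are the following.

- **Exact optimum:** For token-symmetric models and uniformly random layouts, we find the largest forward–reverse coupling compatible with each response to anagrams (Theorem 4.1). A cube-root bound and a $2/\sqrt n$ law follow.
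- **Near-optimal encoder:** A one-layer, one-head encoder with circular RoPE and a specified weight distribution comes within $O(1/n)$ of the optimum at each fixed level of three-token sensitivity, in a readout limit (Theorem 4.3).
- **Non-uniform entity lengths:** Suppose anagrams are uncorrelated and the position of the relation word has a symmetric, sufficiently spread-out law $w$. Then the optimum is $(2+o(1))\|w\|_2$ (Theorem 4.5).

## 2 Preliminaries

### 2.1 Queries and Coupling Kernels

**Queries.** Fix $n\ge3$ distinct visible tokens, and put $L=n+1$ and $N=L+1$. Let $Q$ be the set of all $L!$ orderings of these tokens together with one mask [**M**]. For a visible token $r$, *reversal about $r$* is the map

$$\sigma_r:\quad A\;r\;B\;\longmapsto\;B\;r\;A ,$$

where $A$ and $B$ are the strings on the two sides of $r$. A permutation $g\in S_n$ of the visible tokens sends a query $x$ to an *anagram* $gx$, with the mask in the same place.

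**Coupling kernels.** A *coupling kernel* is a positive semidefinite matrix $K$ indexed by $Q$ such that

$$K(x,x)=1,\qquad K(gx,gy)=K(x,y)\quad(g\in S_n).$$

The second condition is token symmetry. Consider any network whose weight distribution is unchanged by permuting the embeddings of the visible tokens. Initialization with i.i.d. embeddings is one example. Take the candidate answers to be distinct from the visible tokens. Each of the following is then a coupling kernel, whenever the normalizations are finite and nonzero.

1. *Correlation.* Take $K(x,y)=\operatorname{Corr}(f(x),f(y))$ for any hidden unit or answer logit $f$ at the mask. The expected conditional score correlation of BRC, averaged over the attended token, is also a coupling kernel.

2. *Gradient alignment.* Take the expected cosine between the full-parameter loss gradients at $x$ and $y$, for the same answer.

3. *Accuracy.* Suppose the prediction $f(x)$ is uniform over $V\ge2$ answers for every $x$. Choose an answer uniformly, and sample the weights conditionally on giving that answer at $x$. This is posterior sampling on one fact. The sampled network gives the answer at $y$ with probability $\Pr[f(x)=f(y)]$. The chance-corrected accuracy is

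$$K(x,y)=\frac{V\Pr[f(x)=f(y)]-1}{V-1}.\tag{1}$$

The kernel (1) is positive semidefinite because it is a multiple of the Gram matrix of the centered one-hot predictions. It involves no linearization or infinite-width limit.

**Reversal and order sensitivity.** With $x$ and $r$ uniform, define the *reversal coupling* and the *anagram profile* by

$$\rho(K)=\mathbb E_{x,r}\,K(x,\sigma_rx),\qquad \varphi(g)=\mathbb E_x\,K(x,gx).$$

By token symmetry, $\varphi$ is constant on conjugacy classes. We write $t_2$ for its value on transpositions and $t_3$ for its value on 3-cycles. We call $K$ *order-resolving* if $K(x,gx)=0$ for all $x$ and all $g\ne1$ in $S_n$.

The average defining $\rho$ includes the layouts in which one entity is empty. They have probability $2/L$, so excluding them changes $\rho$ by at most $4/L$.

### 2.2 Earlier Work on Reversal

Zhu et al. (2024) explain the autoregressive curse through training dynamics. Golovneva et al. (2024) reduce it by adding reversed text to the training data.

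For MDMs, the closest results are those of BRC and Jeon et al. (2026). Jeon et al. prove a score-correlation bound for RoPE, perfect score correlation for ALiBi, and positive gradient alignment along one column of the storage matrix. These are guarantees for one layer and one evidence token. They do not give a limit for other architectures.

Experiments point to difficulties with longer entities. Wang and Sun (2025) study two-token names that share tokens, and He et al. (2026) identify entity fragmentation as a cause of reversal errors in MDMs. Coda-Forno et al. (2026) find that the two directions remain far apart in representation space, and propose designing architectures that couple them.

On the structural side, Chang et al. (2026) derive constraints on features whose first-order updates respect converse relations. Hong et al. (2026) study positional indexings that enforce grid symmetries. We know of no earlier determination of the optimal coupling at a given sensitivity to word order.

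Our tools are classical. Flatto et al. (1985) found the spectrum of the star-transposition walk, and Biane (1995) found its semicircle limit; see also Chapuy and Féray (2012). Section 4.3 adapts the moment comparison of Bandeira and van Handel (2016). The role of retraced paths for a single moving vacancy goes back to Brinkman and Rice (1970).

## 3 Reversal of Multi-Token Entities

### 3.1 Reversal Is a Transposition

Place a boundary symbol $\partial$ at position $0$ and read positions modulo $N$. The *slot* of a symbol is its position minus the position of the mask, modulo $N$. The $n$ visible tokens and $\partial$ fill the slots $1,\dots,L$, and each filling determines exactly one query.

The group $S_{n+1}$ of permutations of these $n+1$ symbols therefore acts freely and transitively on $Q$. The anagram group $S_n$ is the stabilizer of $\partial$.

**Lemma 3.1.** *For every query $x$ and visible token $r$, we have $\sigma_rx=(\partial\ r)\,x$.*

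*Proof.* Let $r$ be at position $p$ and the mask at position $u$. Reversal shifts both entities, and hence the mask, by $-p$ modulo $N$. Entity tokens thus keep their slots. The token $r$ moves to position $-p$, so its slot changes from $p-u$ to $-u$. The slot of $\partial$ changes from $-u$ to $p-u$. ∎

In particular, $\sigma_a\sigma_b\sigma_a$ is the anagram that exchanges the tokens $a$ and $b$.

### 3.2 Decaying Attention Correlation Favors Anagrams

Let $x=A\,r\,B$ with the mask in $A$. Reversal changes the offset from the mask to each token of $B$ by $L+1$. Scrambling $B$ changes these offsets by less than $|B|$. For a head $h$ with mask query $\mathbf q_h\neq0$, put

$$c_h(d)=\mathbf q_h^\top\mathbf R(d)\mathbf q_h/\|\mathbf q_h\|^2 .$$

**Proposition 3.2.** *Consider a one-layer RoPE encoder with fixed mask queries. Let the keys of the visible tokens be standard Gaussian, independent across tokens and heads and independent of all other parameters. Let $f$ be any square-integrable readout of the mask's context vectors. Suppose that $c_h(d)\ge|c_h(L+1)|$ for all heads $h$ and all $0\le d<|B|$. Then, for every permutation $g$ of the tokens of $B$,*

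$$\operatorname{Cov}\big(f(x),f(\sigma_rx)\big)\le\operatorname{Cov}\big(f(x),f(gx)\big).$$

The proof is in Appendix A.2. Under this decay condition, every scrambled version of $B$ receives at least as much transfer as the reverse query. More heads or a larger readout do not change this.

## 4 How Much Coupling an Architecture Can Provide

### 4.1 The Exact Optimum

For a partition $\mu$ of $n$, let $\chi_\mu$ be the corresponding irreducible character of $S_n$. Let $d_\mu$ be its dimension and $\mu_1$ the length of the first row of the diagram. Given an anagram profile $\varphi$, define

$$\omega_\mu=\frac{d_\mu}{n!}\sum_{g\in S_n}\chi_\mu(g)\varphi(g).$$

These weights depend only on the response to anagrams. They nevertheless determine the best possible response to reversal.

**Theorem 4.1.** *Let $K$ be a coupling kernel with profile $\varphi$. Then $\omega$ is a probability distribution, and*

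$$\rho(K)\;\le\;\rho^*(\varphi):=\frac1n\sum_{\mu\vdash n}\omega_\mu\,\mu_1 .$$

*Moreover, there is a coupling kernel $K^*$ with $K^*(x,gx)=\varphi(g)$ and $K^*(x,\sigma_rx)=\rho^*(\varphi)$ for all $x$, $g$ and $r$.*

The extremal kernel attains the bound at every layout. So $\rho^*(\varphi)$ is also the best guarantee that can hold for all entity lengths at once.

Let $\mathrm{LIS}_n$ be the length of the longest increasing subsequence of a uniform permutation of $n$ elements.

**Corollary 4.2.** *Let $K$ be a coupling kernel and $\rho=\rho(K)$.*

*(a) We have $1-t_2\le\frac{2n}{n-1}(1-\rho)$. If $\rho=1$, then $K\equiv1$.*

*(b) We have*

$$\rho\le\Big(\max\{t_3,0\}+\frac{3}{2n}\Big)^{1/3}+\frac1n .$$

*(c) The maximum of $\rho$ over order-resolving kernels is exactly $\mathbb E[\mathrm{LIS}_n]/n$. This is at most $2/\sqrt n$, and is asymptotic to $2/\sqrt n$.*

The proofs are in Appendices A.3 and A.4. Through Lemma 3.1, the inequality in (a) is the known equal-weight octopus inequality (Dieker, 2010; Caputo et al., 2010). We include it because it shows that perfect coupling forces a bag-of-words model.

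For the accuracy kernel (1), part (b) bounds reverse accuracy in terms of anagram confusion. Suppose there are 30 visible tokens and the chance-corrected confusion on 3-cycles is at most $0.1$. Then the chance-corrected reverse accuracy is below $0.57$, at any depth and width. Part (c) already constrains short sentences: for $L=5$ the optimum is $29/48$.

**Several masks.** The proofs use only the free and transitive action of $S_{n+1}$. If further positions are masked, hold their slots fixed and let $n$ count the remaining tokens. Theorem 4.1 and Corollary 4.2 then hold unchanged.

### 4.2 Circular RoPE Is Nearly Optimal

Call a RoPE schedule *circular* if all its frequencies are multiples of $2\pi/N$ and one of them equals $2\pi/N$. Attention from the mask then depends on position only through slots. By Lemma 3.1, reversal changes a single score, the score of the relation word.

**Construction.** Fix $\kappa\in(0,1)$, $V\ge2$ and $\gamma>0$. Use one layer and one head, with all of the following drawn independently.

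- The mask has a standard Gaussian query, zero key and zero value.
- Each visible token has a key that is zero with probability $\kappa$ and standard Gaussian otherwise.
- Each visible token has a scalar standard Gaussian value.
- A phase $\beta$ is uniform on $[0,2\pi)$.

If $z(x)$ is the attention output at the mask, answer $c\in\{1,\dots,V\}$ receives the logit $\cos(\gamma z(x)+\beta-2\pi c/V)$. The prediction is the answer with the largest logit. The keys have isotropic covariance, so this distribution satisfies the covariance assumption of BRC.

**Theorem 4.3.** *With either standard or circular frequencies, the accuracy kernel (1) of this encoder converges as $\gamma\to\infty$ to a coupling kernel $K$. In both cases $\varphi(g)=\kappa^{m(g)}$, where $m(g)$ is the number of tokens moved by $g$. In particular, $t_3=\kappa^3$.*

*(a) With standard RoPE, $K(x,\sigma_rx)=\kappa^{|B|+1}$, where $B$ is the entity without the mask. Hence $\rho(K)\le\frac{2\kappa}{(1-\kappa)L}$.*

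*(b) With circular RoPE, $K(x,\sigma_rx)=\kappa$ for all $x$ and $r$.*

*(c) Every coupling kernel with $t_3\le\kappa^3$ has $\rho\le\kappa+\frac1n\big(1+\frac1{2\kappa^2}\big)$.*

The proof is in Appendix A.5. Changing only the frequencies raises the coupling from $O(1/L)$ to within $O(1/n)$ of the best value available to any token-symmetric architecture. The response to anagrams stays the same.

The remaining loss comes from not knowing which word is the relation. A writer who does know can repeat that word in the boundary position.

**Proposition 4.4.** *Consider a full-attention encoder of any depth, with any weights, in which position enters only through circular RoPE. On the length-$N$ inputs $A\,r\,B\,r$ and $B\,r\,A\,r$, its outputs agree at corresponding tokens. The entities may contain any number of masks.*

*Proof.* The two inputs are cyclic shifts of one another, so corresponding pairs of tokens have the same offset modulo $N$. Each layer therefore preserves the equality of corresponding hidden states. ∎

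In this format, reverse and forward predictions coincide throughout training. The idea of rotating a string to reach a stored form is familiar from the permuterm index (Manning et al., 2008).

### 4.3 Non-Uniform Entity Lengths

An architecture might be tuned to the entity lengths that actually occur. Let $w$ be a probability distribution on $\{1,\dots,L\}$. Draw $p\sim w$, and then draw $x$ uniformly among the queries whose $p$-th token $x_p$ is visible. Put

$$\rho_w(K)=\mathbb E\,K(x,\sigma_{x_p}x).$$

Reversal sends $p$ to $N-p$, and $K$ is symmetric. Replacing $w(p)$ by $\frac12\big(w(p)+w(N-p)\big)$ therefore leaves $\rho_w$ unchanged.

**Theorem 4.5.** *Let $L\to\infty$, and suppose that $w=w_L$ satisfies $w(p)=w(N-p)$ and $\|w\|_\infty\log L=o(\|w\|_2)$. Then*

$$\max_{K\ \text{order-resolving}}\rho_w(K)=(2+o(1))\,\|w\|_2 .$$

For example, suppose the length of the strictly shorter entity is uniform over $\ell\gg\log^2L$ values. Then the optimum is asymptotic to $\sqrt{2/\ell}$, whichever values these are.

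The character calculation behind Theorem 4.1 does not apply to unequal weights. We instead count walks of the boundary symbol that return every token to its slot. Each such walk contains two spanning trees that use disjoint steps, and this produces the $\ell^2$ norm. The proof is in Appendix A.6.

## 5 Conclusion

For token-symmetric models, the response to anagrams determines the largest possible forward–reverse coupling. A decaying one-layer RoPE correlation favors anagrams over the reverse query, while circular frequencies nearly attain the optimum in our construction.

These limits concern what an architecture supplies before the relation word has been identified. Training on many facts with a common relation can break token symmetry and exceed them. The accuracy bounds concern posterior sampling on one fact, and we make no such claim for general gradient training. The exact extremizers are kernels whose features may have very large dimension. The encoder of Theorem 4.3 is small, but its weight distribution is designed for the purpose and its frequencies depend on the sentence length.

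## A Details on Theoretical Results

### A.1 Standard Facts

The *content* of a box in a Young diagram is its column index minus its row index. The irreducible representations $\pi_\mu$ of a symmetric group can be taken real orthogonal.

**(F1) Branching and Jucys–Murphy elements** (see Okounkov and Vershik, 1996). For $\lambda\vdash n+1$, the restriction of $\pi_\lambda$ to $S_n$ is the direct sum of one copy of each $\pi_\mu$ with $\mu$ obtained by deleting a box of $\lambda$. The element $X=\sum_r(\partial\ r)$ acts on that copy as the content of the deleted box. Inside $S_n$, put $X_k=\sum_{i<k}(i\ k)$. Then $\sum_kX_k^{\,j}$ acts on $\pi_\mu$ as the sum of the $j$-th powers of the contents of $\mu$.

**(F2) Plancherel measure.** This measure gives $\mu\vdash j$ probability $d_\mu^2/j!$, and it is invariant under transposing diagrams. Adding a box to $\mu$ to obtain $\lambda$ with probability $d_\lambda/((j+1)d_\mu)$ takes the measure at size $j$ to the measure at size $j+1$. The first row has the law of $\mathrm{LIS}_j$ (Schensted, 1961). Also $\mathbb E\,\mathrm{LIS}_j\sim2\sqrt j$ (Logan and Shepp, 1977; Vershik and Kerov, 1977).

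We also need a moment estimate. Its proof is the argument of Vershik and Kerov (1985) with an exponential weight; compare Kim (1996).

**Lemma A.1.** *For integers $M,k\ge1$ and $u=k/(2\sqrt M)$,*

$$\mathbb E\,\mathrm{LIS}_M\le2\sqrt M,\qquad \big(\mathbb E\,\mathrm{LIS}_M^{2k}\big)^{1/2k}\le2\sqrt M\,\exp\Big(\frac{\sinh u}{u}-1\Big).$$

*Proof.* Fix $t>0$ and let $Z_j=\mathbb E\,e^{t\mu_1}$ under the Plancherel measure of size $j$, with $Z_0=1$. Let $\mu^+$ be $\mu$ with a box added to its first row, and put $p(\mu)=d_{\mu^+}/((j+1)d_\mu)$. Then

$$Z_{j+1}-Z_j=(e^t-1)\,\mathbb E[e^{t\mu_1}p(\mu)],$$

$$\mathbb E[e^{t\mu_1}p(\mu)^2]=\frac{e^{-t}}{j+1}\sum_{\mu\vdash j}e^{t(\mu_1+1)}\frac{d_{\mu^+}^2}{(j+1)!}\le\frac{e^{-t}Z_{j+1}}{j+1}.$$

Cauchy–Schwarz gives $Z_{j+1}-Z_j\le2\sinh(t/2)\sqrt{Z_jZ_{j+1}/(j+1)}$. Since $\log y\le y^{1/2}-y^{-1/2}$ for $y\ge1$, we obtain

$$\log Z_M\le\sum_{j=0}^{M-1}\frac{2\sinh(t/2)}{\sqrt{j+1}}\le4\sqrt M\sinh(t/2).$$

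Dividing by $t$ and letting $t\to0$ gives the first claim. For the second, use $y^{2k}\le(2k/(et))^{2k}e^{ty}$ with $t=2u$. ∎

### A.2 Proof of Proposition 3.2

Condition on all parameters except the keys of $r$ and of the tokens of $B$. For each such token $a$ and each head $h$, put

$$S_{a,h}=\mathbf q_h^\top\mathbf R(\Delta_a)\mathbf k_{a,h}/\|\mathbf q_h\|,$$

where $\Delta_a$ is the offset of $a$ from the mask. In any one query these are independent standard Gaussians.

The tokens of $A$ have the same offsets in $x$, $gx$ and $\sigma_rx$. On all three queries, $f$ is therefore the same function $F$ of the vector $S$. In particular, the three means agree.

Changing $\Delta_a$ by $d$ produces a variable whose correlation with $S_{a,h}$ is $c_h(d)=c_h(-d)$. Expand $F$ in orthonormal Hermite polynomials. For $y\in\{gx,\sigma_rx\}$, Mehler's formula gives

$$\mathbb E[f(x)f(y)]=\sum_\alpha\widehat F(\alpha)^2\prod_{a,h}\operatorname{Corr}\big(S_{a,h}(x),S_{a,h}(y)\big)^{\alpha_{a,h}}.$$

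For $a\in B$, the correlation is $c_h(L+1)$ when $y=\sigma_rx$, and it is at least $|c_h(L+1)|$ when $y=gx$. For $a=r$, it equals $1$ when $y=gx$. So each term for $gx$ is at least the absolute value of the corresponding term for $\sigma_rx$. Averaging over the conditioned parameters finishes the proof. ∎

### A.3 Proof of Theorem 4.1

**Upper bound.** Write $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\Phi:Q\to\mathbb R^{|Q|}$. Give the space of such functions the inner product $\langle F,F'\rangle=\mathbb E_x\langle F(x),F'(x)\rangle$. The group $S_{n+1}$ acts orthogonally on it by $(\mathcal U_gF)(x)=F(g^{-1}x)$. We have

$$\|\Phi\|=1,\qquad\langle\Phi,\mathcal U_g\Phi\rangle=\mathbb E_xK(x,gx).$$

The operators $P_\mu=\frac{d_\mu}{n!}\sum_{g\in S_n}\chi_\mu(g)\,\mathcal U_g$ are the orthogonal projections onto the isotypic components for $S_n$. Thus $\omega_\mu=\|P_\mu\Phi\|^2$, and these numbers sum to one.

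The element $X$ commutes with $S_n$, so $\mathcal U_X$ preserves each component. By (F1), its eigenvalues on the range of $P_\mu$ are contents of boxes that can be added to $\mu$. The largest such content is $\mu_1$, at the end of the first row. Lemma 3.1 now gives

$$n\rho(K)=\langle\Phi,\mathcal U_X\Phi\rangle=\sum_\mu\langle P_\mu\Phi,\mathcal U_XP_\mu\Phi\rangle\le\sum_\mu\mu_1\omega_\mu .$$

**Attainment.** Fix $x_0\in Q$. For each $\mu$, let $\pi=\pi_{\mu^+}$, and let $E$ be the orthogonal projection onto the copy of $\pi_\mu$ inside it. For $s,s'\in S_{n+1}$, define

$$K_\mu(sx_0,s'x_0)=\frac1{d_\mu}\operatorname{Tr}\big(E\,\pi(ss'^{-1})\big).$$

This is the Gram matrix of the matrices $E\pi(s)/\sqrt{d_\mu}$, which have unit Frobenius norm. It is token-symmetric because $E$ commutes with $\pi(S_n)$. For $g\in S_n$, we have $K_\mu(x,gx)=\chi_\mu(g)/d_\mu$.

The $n$ transpositions $(\partial\ r)$ are conjugate under $S_n$, so they all give the same trace against $E$. By (F1),

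$$K_\mu(x,\sigma_rx)=\frac{\operatorname{Tr}(E\,\pi(X))}{n\,d_\mu}=\frac{\mu_1}{n}.$$

Since $\varphi$ is a class function, character orthogonality gives $\varphi=\sum_\mu\omega_\mu\chi_\mu/d_\mu$. Hence $K^*=\sum_\mu\omega_\mu K_\mu$ has the required values. ∎

### A.4 Proof of Corollary 4.2

Draw $\mu$ from $\omega$. Then $n\rho\le\mathbb E\mu_1$ and $\varphi(g)=\mathbb E[\chi_\mu(g)/d_\mu]$.

**(a)** By (F1), $\binom n2t_2$ is the expected sum of the contents of $\mu$. Put $k=n-\mu_1$, and list the boxes below the first row in reading order. The $j$-th has content at least $-j$. The content sum is therefore at least

$$\binom{n-k}2-\binom{k+1}2=\binom n2-nk .$$

Together with $\mathbb Ek\le n(1-\rho)$, this gives the inequality. If $\rho=1$, then $\Phi(\sigma_rx)=\Phi(x)$ for all $x$ and $r$. The transpositions $(\partial\ r)$ generate $S_{n+1}$, so $\Phi$ is constant.

**(b)** Expanding $\sum_kX_k^2$ gives $\binom n2$ copies of the identity and one copy of each 3-cycle. The squared contents of the first row alone sum to $\sum_{j=0}^{\mu_1-1}j^2\ge(\mu_1-1)^3/3$. By (F1) and Jensen's inequality,

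$$(\mathbb E\mu_1-1)^3\le3\binom n2+n(n-1)(n-2)\,t_3\le n^3\Big(\max\{t_3,0\}+\frac3{2n}\Big).$$

Take cube roots and use $n\rho\le\mathbb E\mu_1$.

**(c)** An order-resolving kernel has $\omega_\mu=d_\mu^2/n!$. The identity matrix is such a kernel, and the corresponding $K^*$ in Theorem 4.1 is again order-resolving. Now apply (F2) and Lemma A.1. ∎

### A.5 Proof of Theorem 4.3

For queries $x$ and $y$, let $J$ be the set of visible tokens whose rotation $\mathbf R(\Delta_a)$ differs between them. With probability $\kappa^{|J|}$, every token in $J$ has zero key. In that case $z(x)=z(y)$ and the predictions agree.

Otherwise, some score differs almost surely, because a nonzero bilinear form in independent Gaussian vectors is almost surely nonzero. The mask's own score is zero in both queries, so the attention weights on the visible tokens determine their scores. These weight vectors must therefore differ. Conditionally on them, $z(y)-z(x)$ is a nondegenerate Gaussian.

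It follows that $\gamma(z(y)-z(x))$ modulo $2\pi$ converges to the uniform law. The phase $\gamma z(x)+\beta$ is uniform modulo $2\pi$ and independent of this difference. The prediction records which of $V$ equal arcs contains the phase, so the conditional probability of agreement tends to $1/V$. By dominated convergence and (1),

$$K(x,y)=\kappa^{|J|}.$$

Standard RoPE contains the frequency $1$, so its rotations agree only at equal integer offsets. Circular rotations agree exactly when the offsets agree modulo $N$. In both cases $|J|=m(g)$ when $y=gx$.

**(a)** Reversal changes exactly the offsets of $r$ and of the tokens of $B$, so $|J|=|B|+1$. Counting the positions of $r$ and of the mask gives

$$\Pr[|B|=j]=\frac{2(L-1-j)}{L(L-1)}\le\frac2L\qquad(0\le j\le L-2).$$

Summing $\kappa^{j+1}$ gives the bound on $\rho$.

**(b)** By Lemma 3.1, $J=\{r\}$.

**(c)** Apply Corollary 4.2(b) and the inequality $(\kappa^3+\delta)^{1/3}\le\kappa+\delta/(3\kappa^2)$ with $\delta=3/(2n)$. ∎

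### A.6 Proof of Theorem 4.5

**Setup.** Put $s=\|w\|_2$ and $b=\|w\|_\infty$, and set $w(0)=0$. For slots $i,j\in\{1,\dots,L\}$, let $W_{ij}=w(j-i\bmod N)$. The matrix $W$ is symmetric, and

$$s^2-b^2\le\sum_jW_{ij}^2\le s^2 .\tag{2}$$

Define a symmetric matrix $T$ on $Q$ as follows. If $\partial$ and $r$ occupy slots $i$ and $j$ in $x$, put $T(x,\sigma_rx)=W_{ij}$. All other entries are zero. With the normalized trace $\tau=\operatorname{Tr}/|Q|$, we have

$$\rho_w(K)=\frac Ln\,\tau(KT).$$

Let $\Pi_i$ be the coordinate projection onto the queries with $\partial$ in slot $i$. These $L$ sets are the anagram classes. Thus $K$ is order-resolving exactly when $\Pi_iK\Pi_i=\Pi_i$ for all $i$.

**Restoring walks.** Let $\partial$ walk on the slots, at each step exchanging places with the token at its destination. Call the walk *restoring* if every symbol ends in its original slot. Its weight is the product of the $W_{ij}$ along its steps. Then $T^a(x,x)$ is the total weight of the restoring walks of length $a$ from the slot of $\partial$ in $x$, which we call the root.

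By parity, restoring walks have even length. Whether a walk is restoring depends only on its *shape*, the pattern of equalities among its successive slots.

**Lemma A.2.** *Fix a restoring shape of length $2k$ that visits $v$ slots besides the root. Then $v\le k$, and the walks of this shape from a given root have total weight at most $b^{2k-2v}s^{2v}$. The restoring shapes with $v=k$ are exactly the depth-first traversals of rooted plane trees with $k$ edges.*

*Proof.* For each visited slot other than the root, mark its first entry step and its last exit step.

A first entry joins a slot to one visited earlier, so the first entries form a spanning tree of the visited slots. A last exit joins a slot to one whose last visit is later, and the walk ends at the root. So the last exits also form a spanning tree.

No step $i\to j$ carries both marks. Such a step would move the original occupant of $j$ into $i$, and that token would never move again. Hence $2v\le2k$.

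Bound the weight of each unmarked step by $b$, and apply Cauchy–Schwarz to the products over the two trees. For either tree, sum the product of the $W_{ij}^2$ over all assignments of slots to its non-root vertices. Removing leaves one at a time and using (2) bounds this sum by $s^{2v}$. This proves the weight bound.

Now let $v=k\ge1$, so that every step is marked. The first step is a first entry and the final step is a last exit. Some first entry $i\to j$ is therefore immediately followed by a last exit $j\to i'$. The token moved into $j$ by this exit stays there, so it must be the original occupant of $j$, which is at $i$. Hence $i'=i$.

Deleting these two steps leaves a restoring shape of length $2k-2$ with $k-1$ non-root slots. By induction, the shape is a tree traversal. Conversely, every tree traversal is restoring, because its steps cancel in successive adjacent pairs. ∎

**Upper bound.** Let $K$ be any positive semidefinite matrix with $\Pi_iK\Pi_i=\Pi_i$ for all $i$. Token symmetry is not needed in this step. For every vector $\xi$,

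$$\|K^{1/2}\xi\|\le\sum_i\|K^{1/2}\Pi_i\xi\|=\sum_i\|\Pi_i\xi\|\le\sqrt L\,\|\xi\|.$$

So $K\preceq LI$. Since $\tau(K)=1$, pairing $K$ with the spectral projections of $T$ gives a probability distribution on the spectrum of $T$. Jensen's inequality yields

$$\tau(KT)\le\tau(KT^2)^{1/2}\le\tau(KT^{2k})^{1/2k}\le\big(L\,\tau(T^{2k})\big)^{1/2k}.\tag{3}$$

Let $C_{k,v}$ be the number of restoring shapes of length $2k$ with $v$ non-root slots, and put $m=\lceil s^2/b^2\rceil+k$. By Lemma A.2,

$$\tau(T^{2k})\le b^{2k}\sum_{v\le k}C_{k,v}(s/b)^{2v}\le b^{2k}\sum_{v\le k}C_{k,v}\,m(m-1)\cdots(m-v+1).$$

The last sum counts the restoring walks of length $2k$ from a fixed root on $M=m+1$ slots. It is thus the normalized trace of $X^{2k}$ in the regular representation of $S_M$, where $X$ now has $m$ terms.

The absolute value of a content is at most the length of the first row or of the first column. By (F1) and (F2), this normalized trace is at most $2\,\mathbb E\,\mathrm{LIS}_M^{2k}$.

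By hypothesis, we may choose $k$ with $\log L=o(k)$ and $k=o(s/b)$. Then $M\sim s^2/b^2$, $k/\sqrt M\to0$ and $(2L)^{1/2k}\to1$. Lemma A.1 and (3) give, uniformly in $K$,

$$\tau(KT)\le\tau(KT^2)^{1/2}\le(2+o(1))\,s .\tag{4}$$

**Lower bound.** Put $Y=T/s$. Let $\nu$ be the semicircle law on $[-2,2]$, with moments $\nu_a$. The odd moments vanish, and $\nu_{2k}$ counts the rooted plane trees with $k$ edges. We claim that, for fixed $a,a'\ge0$,

$$(Y^a\,\Pi_i\,Y^{a'})(x,x)\longrightarrow\nu_a\nu_{a'}\tag{5}$$

uniformly over $i$ and over the queries $x$ with $\partial$ in slot $i$.

The left side is the total weight, divided by $s^{a+a'}$, of the restoring walks of length $a+a'$ that are at the root at time $a$. If $a+a'$ is odd, both sides vanish. Otherwise write $a+a'=2k$. By Lemma A.2, the shapes with $v<k$ contribute $O(b^2/s^2)=o(1)$.

Each tree shape contributes $1+o(1)$. Indeed, by (2), summing over a new vertex while avoiding the slots already used gives a factor between $s^2-(k+1)b^2$ and $s^2$. Exactly $\nu_a\nu_{a'}$ tree traversals are at the root at time $a$. This proves (5).

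Fix $\varepsilon>0$. Polynomials are dense in $L^2(\nu)$, so there is a real polynomial $P$ with

$$\int P^2\,d\nu=1,\qquad\int yP(y)^2\,d\nu(y)\ge2-\varepsilon .$$

Let $F=P(Y)$. From now on, use the matrix inner product $\langle G,G'\rangle=\tau(G^\top G')$ and its norm. By (5),

$$\sum_i\|\Pi_iF^2\Pi_i-\Pi_i\|^2\to1-2+1=0,$$

$$\langle F,FY\rangle\ge2-\varepsilon-o(1),\qquad\|FY\|=O(1).$$

So the diagonal blocks of $F^2$ are nearly the identity. We now correct them exactly. Take polar decompositions

$$F\Pi_i=U_i\,(\Pi_iF^2\Pi_i)^{1/2},$$

where $U_i$ is extended to an isometry on the range of $\Pi_i$ and is zero on its orthogonal complement. Put $U=\sum_iU_i$ and $K=U^\top U$. Then $K\succeq0$ and $\Pi_iK\Pi_i=\Pi_i$. Since $|\sqrt y-1|\le|y-1|$ for $y\ge0$,

$$\|U-F\|^2=\sum_i\|\Pi_i-(\Pi_iF^2\Pi_i)^{1/2}\|^2\longrightarrow0 .$$

Applying (4) to this $K$ gives $\|UY\|^2=\tau(KY^2)\le4+o(1)$. Therefore

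$$\big|\tau(KY)-\langle F,FY\rangle\big|=\big|\langle U-F,UY\rangle+\langle FY,U-F\rangle\big|\longrightarrow0 .$$

Finally, average $K(gx,gy)$ over $g\in S_n$. This preserves positive semidefiniteness and the identity blocks. It also preserves $\tau(KT)$, because $T$ is invariant under relabeling the tokens. The result is an order-resolving coupling kernel with $\rho_w\ge(2-\varepsilon-o(1))\,s$. Since $\varepsilon$ was arbitrary, this matches (4). ∎
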